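# Exact Truncation Rules for Power Law Samples and Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a power law is fitted by regression on a log-log plot of counts, the plot must be cut off before the first zero count. Abramson and Berg gave a sufficient condition for a deterministic cutoff to achieve this with probability tending to one in an independent sample. We give necessary and sufficient series tests for a nondecreasing cutoff to succeed almost surely at all large sample sizes, and for it to succeed infinitely often. We prove them for independent samples that follow a power law up to a polynomially small relative error, and for the dependent degrees of an affine preferential attachment network. We also show that the first missing degree of the network has the Gumbel limit known for samples. The two models nevertheless differ almost surely: for exponent $\beta$, the ratio of the first missing value to its typical size has lower limit $1$ in the sample and $2^{-1/\beta}$ in the network.

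## 1. Introduction

Degree data from large graphs are commonly summarized by the slope of the plot of $\log H_n(x)$ against $\log x$, where $H_n(x)$ counts the vertices of degree $x$ among $n$. If $m$ is the smallest possible degree, the plot first breaks at

$$M_n=\min\{x\ge m: H_n(x)=0\},$$

and a truncation point $y_n$ succeeds when $M_n>y_n$. For independent observations with frequencies $cx^{-\beta}$, the main theorem of [Abramson and Berg 09] says that $\Pr[M_n>y_n]\to1$ whenever $\theta_n(y_n)\to0$, where

$$\theta_n(y)=y\,e^{-ncy^{-\beta}}.$$

This leaves two questions. Which rules keep succeeding as the data accumulate? And what happens when the data are the degrees of a growing graph, which are dependent and change with time? We answer both in the following models.

**The sample.** Let $X_1,X_2,\dots$ be independent with common frequencies $f(x)>0$, $x=1,2,\dots$, satisfying

$$f(x)=cx^{-\beta}\left(1+O(x^{-\kappa})\right)\tag{1.1}$$

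for some $\beta>1$ and $c,\kappa>0$. Here $H_n(x)=\sum_{i\le n}1[X_i=x]$ and $m=1$.

**The network.** Fix an integer $m\ge1$ and a real $\delta>-m$. The graph $G_2$ has two vertices joined by $m$ edges. To form $G_{n+1}$, a new vertex sends $m$ edges, one at a time, to the vertices of $G_n$. Each edge chooses its endpoint with probability proportional to the current degree plus $\delta$. The case $\delta=0$ is a version of the model of [Barabási and Albert 99]. Now $H_n(x)$ counts the vertices of degree $x$ in $G_n$. With $\beta=3+\delta/m>2$ and $\alpha=\beta-1$, the familiar limiting frequencies are

$$f(x)=c\,\frac{\Gamma(x+\delta)}{\Gamma(x+\delta+\beta)}\quad(x\ge m),\qquad c=\frac{\alpha\,\Gamma(m+\delta+\alpha)}{\Gamma(m+\delta)},$$

and they satisfy (1.1) with $\kappa=1$.

For a nondecreasing integer sequence $y_n$, we prove that the following conditions are necessary and sufficient.

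| Conclusion | Sample | Network |
|---|---|---|
| $\Pr[M_n>y_n]\to1$ | $\theta_n(y_n)=o(\log n)$ | $\theta_n(y_n)=o(\log n)$ |
| $M_n>y_n$ eventually, almost surely | $\sum\theta_n(y_n)/n<\infty$ | $\sum y_n\theta_n(y_n)/n<\infty$ |

A second series test decides whether $M_n>y_n$ infinitely often.

For the sample, the limit law of $M_n$ is known, and with it essentially the first entry of the table. The first empty cells converge to a Poisson process [Simatos et al. 08; Robert and Simatos 09, Proposition 4], and the dual coupon collector time has a Gumbel limit [Doumas and Papanicolaou 12]. The first empty cell under independent sampling was studied earlier in [Csáki and Földes 76], which we know only through [Robert and Simatos 09].

For networks, the concentration theorem of [Brightwell and Luczak 12] gives a lower bound of order $(n/\log n)^{1/3}$ for $M_n$ when $m=1$ and $\delta=0$. The location $(\beta cn/\log n)^{1/\beta}$ was predicted in [Krapivsky and Redner 13] by treating the counts as independent Poisson variables. Those authors asked for a rigorous analysis and pointed out that $M_n$ is not monotone in $n$. To our knowledge, the limit law for the network and the series tests for both models are new.

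## 2. Fluctuation of the Counts and Poissonization of the Two Models

Put $\rho=0$ and $w(x)=0$ for the sample, and $\rho=1$ and $w(x)=(x+\delta)/\alpha$ for the network. In both models let

$$k_n=\left(\frac{\beta cn}{\log n}\right)^{1/\beta},\qquad \omega_n=\frac{k_n^{\rho}\log n}{n}.$$

The sequence $\omega_n$ decreases for $n\ge3$. Constants $C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on the model and on any moment order in use. The letter $\nu$ denotes a positive constant that may decrease from line to line. Asymptotic estimates are for $n$ sufficiently large.

In the network,

$$(1+w(m))f(m)=1,\qquad (1+w(x))f(x)=w(x-1)f(x-1)\quad(x>m).\tag{2.1}$$

Summing gives $\bar F(x):=\sum_{x'>x}f(x')=w(x)f(x)$ for $x\ge m$.

We need a concentration estimate of the kind found in [Brightwell and Luczak 12] and [Grechnikov 11]. We include a proof that covers all $m$ and $\delta$.

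**Lemma 2.1.** *In the network, for each integer $r\ge2$, uniformly in $n\ge2$ and $x\ge m$,*

$$\|H_n(x)-nf(x)\|_{2r}\lesssim\sqrt{nf(x)}+\log n .$$

*Proof.* Let $\mathcal F_j$ be the history until $j\ge m$ edges are present. At that point $\lfloor j/m\rfloor+1$ vertices are available to receive an edge. Their total weight $W_j$ is deterministic, with $W_j=\alpha j+O(1)$ and $W_j\asymp j$. So the degree of an available vertex is a Markov chain with respect to $(\mathcal F_j)$, stepping from $x$ to $x+1$ with probability $\pi_j(x)=\min\{1,(x+\delta)/W_j\}$.

Let $e_j(x)$ be the expected number of available vertices of degree greater than $x$, minus $(j/m)\bar F(x)$. Then $e_j(m-1)=O(1)$, and for $x\ge m$,

$$e_{j+1}(x)=(1-\pi_j(x))e_j(x)+\pi_j(x)e_j(x-1)+\frac{f(x)}m\left(j\pi_j(x)-w(x)\right).$$

If $x+\delta\le W_j$, the last term is $O(w(x)f(x)/j)$. Otherwise $x\gtrsim j$, and it is $O(x^{1-\beta})$. In both cases it is $O(1/j)$. By induction $\sup_x|e_j(x)|\lesssim\log(j+1)$, so

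$$\mathrm EH_n(x)=nf(x)+O(\log n).$$

Write $H=H_n(x)$ and $\mathrm E[H\mid\mathcal F_j]=\sum_{v\le n}\xi_j^v$, where $\xi^v_j$ is the conditional probability that $v$ has degree $x$ in $G_n$. Let $I_v$ indicate that $v$ receives edge $j+1$, and let $p_v=\mathrm E[I_v\mid\mathcal F_j]$. By the Markov property,

$$\xi_{j+1}^v-\xi_j^v=(I_v-p_v)d_v,$$

where $d_v$ is $\mathcal F_j$-measurable and $|d_v|\le1$. Also $1-p_v\ge\lfloor j/m\rfloor(m+\delta)/W_j\gtrsim1$. Exactly one $I_v$ equals $1$, so the martingale $\mathrm E[H\mid\mathcal F_j]$ has increments bounded by $2$, with conditional variances

$$\sigma_j^2\le\sum_vp_vd_v^2\lesssim\sum_v\operatorname{var}(\xi_{j+1}^v\mid\mathcal F_j).$$

Consequently

$$\mathrm E\Big[\sum_{i\ge j}\sigma_i^2\,\Big|\,\mathcal F_j\Big]\lesssim\sum_v\xi_j^v(1-\xi_j^v)\le\mathrm E[H\mid\mathcal F_j].$$

We now use an argument of [Garsia 73]. With $Q_j=\sum_{i\le j}\sigma_i^2$ and $Q=\sum_i\sigma_i^2$,

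$$\mathrm EQ^r\le r\,\mathrm E\sum_j\left(Q_j^{r-1}-Q_{j-1}^{r-1}\right)\sum_{i\ge j}\sigma_i^2\lesssim\mathrm E[Q^{r-1}H].$$

Hölder's inequality gives $\|Q\|_r\lesssim\|H\|_r$. For a martingale with increments bounded by $2$ and predictable quadratic variation $Q$, the total increment has $L^{2r}$ norm $O(1+\|Q\|_r^{1/2})$ [Burkholder 73, Theorem 21.1]. Thus

$$\|H-\mathrm EH\|_{2r}\lesssim1+\left(\mathrm EH+\|H-\mathrm EH\|_{2r}\right)^{1/2},$$

which implies $\|H-\mathrm EH\|_{2r}\lesssim1+\sqrt{\mathrm EH}$. □

We compare each model with a *Poisson system of intensity $a$*, whose time $t\in\mathbb R$ plays the role of $\log n$.

- For the sample, particles enter each site $x$ at Poisson rate $ae^tf(x)$ and stay there.
- For the network, particles enter site $m$ at Poisson rate $ae^t$. They then climb independently, from $x$ to $x+1$ at rate $w(x)$.

In either case the site counts $Z_t(x)$ at a fixed time are independent Poisson variables with means $ae^tf(x)$. For the network this holds because, by (2.1), $f$ is the law of the position of a particle at an independent standard exponential age. In either case the mean rate of arrivals at $x$ is $(1+w(x))ae^tf(x)$. Write $M(t)$ for the first empty site.

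Let $P_u(x,x')$ be the transition probabilities of a particle. In the network, its displacement from $x$ in time $u$ is negative binomial, with generating function

$$\left(\frac{p}{1-(1-p)\xi}\right)^{x+\delta}=\exp\Big((x+\delta)\sum_{i\ge1}\frac{(1-p)^i}{i}(\xi^i-1)\Big),\qquad p=e^{-u/\alpha}.\tag{2.2}$$

For the sample, put $\gamma=1/4$. For the network, put $\gamma=\varepsilon/(10\alpha)$, where $0<\varepsilon<1/(5\beta)$ is fixed so small that

$$(1+4\varepsilon)(\gamma+1/\beta)<1/2.\tag{2.3}$$

This is possible because $\beta>2$. In both models define

$$\eta_n=n^{-\gamma}k_n^{-\rho},\qquad t_n^\pm=\log n\pm\eta_n,\qquad J_n=[t_n^-,t_n^+].$$

The sample embeds exactly in its system of intensity $1$: take $X_n$ to be the site of the $n$th particle and $T_n$ its entry time. Since $e^{T_n}$ is a sum of $n$ independent standard exponentials,

$$M_n=M(T_n),\qquad\Pr[T_n\notin J_n]=O(n^{-2}).\tag{2.4}$$

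For the network we use two systems, one on each side. Let $\mathcal G_s=\sigma(G_2,\dots,G_s)$.

**Lemma 2.2.** *For each large integer $s$, the network can be coupled with random times $T_n$ and with Poisson systems $Z^\pm$ on $[\log s,\infty)$, of intensities $1\pm s^{-2\gamma}$, as follows. Each system is independent of $\mathcal G_s$. Outside an event of probability $O(s^{-2})$, for all $s^{1+\varepsilon}\le n\le s^{1+4\varepsilon}$ and $y\le2k_n$, we have $T_n\in J_n$ and*

$$M^-(T_n)>y\ \Longrightarrow\ M_n>y\ \Longrightarrow\ M^+(T_n)>y.$$

*Proof.* We use the continuous-time embedding (see [Athreya et al. 08]), started from $G_s$ at time $\log s$. Each vertex is a particle located at its degree, and these particles climb independently at the rates $w$. After every $m$ jumps a new vertex is placed at site $m$. If $T_n$ is the time at which vertex $n$ is placed, the configurations at the times $T_n$ realize the degrees of the network.

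At time $\log s$, give $Z^\pm$ independent Poisson counts with means $(1\pm s^{-2\gamma})sf(x)$, independently of everything above. At each site, pair as many particles of $Z^-$ as possible with vertices of $G_s$, and let each paired particle follow its vertex. Unpaired particles and later entrants use fresh randomness. Do the same for $Z^+$. Given $\mathcal G_s$ and the initial counts, the particles of either system climb independently. So each system has the required law and is independent of $\mathcal G_s$.

Put $D=s^{1/\beta-\varepsilon/(2\alpha\beta)}$ and $L=s^{5\varepsilon}$. For a given $n$, site and particle, each of the following statements fails with probability smaller than any power of $1/s$, by Markov's inequality for high moments. We need only consider vertices numbered up to $s^{1+4\varepsilon}$ and particles entering by time $(1+4\varepsilon)\log s+1$. The expected number of cases is then polynomial in $s$, so all the statements hold together outside an event of probability $O(s^{-2})$.

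(i) *$T_n\in J_n$.* The holding times are independent exponentials with rates $W_j/\alpha=j+O(1)$. Hence $\|T_n-\log n\|_{2r}\lesssim s^{-1/2}$, whereas $\eta_n\ge s^{-1/2+\nu}$ by (2.3).

(ii) *$Z^-_{\log s}(x)\le H_s(x)\le Z^+_{\log s}(x)$ for $m\le x\le D$.* Here $sf(x)\gtrsim s^{5\gamma}$. So the gap $s^{-2\gamma}sf(x)$ exceeds $\sqrt{sf(x)}+\log s$ by a factor of order at least $s^{\gamma/2}$. Apply Lemma 2.1 and the corresponding moment bound for Poisson variables.

(iii) *Every vertex or particle that is above $D$ at time $\log s$ is above $2k_n$ at time $\log n-1$.* The time it needs is at most a sum of independent exponentials with rates $w(i)$, $D<i\le n^{1/\beta}$. This sum has centered $L^{2r}$ norm $O(D^{-1/2})$ and mean

$$\alpha\log(n^{1/\beta}/D)+O(1)\le\log(n/s)-\frac{\varepsilon}{2\beta}\log s+O(1).$$

(iv) *No vertex or particle entering after time $\log s$ is above $L$ at time $\log n+1$.* Its age is at most $4\varepsilon\log s+1$. By (2.2), its position at that age has $L^{2r}$ norm $O(s^{4\varepsilon})$.

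(v) *For $m\le x\le L$, we have $H_n(x)>0$, and $Z_t^+(x)>0$ throughout $J_n$.* Here $nf(x)\gtrsim s^{1-5\varepsilon\beta}$, so Lemma 2.1 gives the first assertion. The number of particles that stay at $x$ throughout $J_n$ is Poisson with mean of order $nf(x)$, which gives the second.

Let $L<x\le2k_n$. By (i), (iii) and (iv), anything found at $x$ at time $T_n$ was at a site not exceeding $D$ at time $\log s$. The pairing and (ii) then give

$$Z^-_{T_n}(x)\le H_n(x)\le Z^+_{T_n}(x).$$

Statement (v) covers the remaining sites. □

## 3. The Main Theorem

For a positive integer $y$, let

$$\Lambda_n(y)=\sum_{x=1}^ye^{-ncx^{-\beta}}.$$

**Theorem 3.1.** *Consider either the sample satisfying (1.1), with $\rho=0$, or the network with $m\ge1$ and $\delta>-m$, with $\rho=1$. Let $y_n$ be positive integers.*

(a) *For some $\nu>0$,*

$$\sup_{y\ge1}\left|\Pr[M_n>y]-e^{-\Lambda_n(y)}\right|=O(n^{-\nu}).$$

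*Moreover, $\Pr[M_n>y_n]\to1$ if and only if $y_ne^{-ncy_n^{-\beta}}=o(\log n)$.*

(b) *If $y_n$ is eventually nondecreasing, then $\Pr[M_n\le y_n\text{ infinitely often}]$ is $0$ or $1$ according as*

$$\sum_n\frac{y_n^{1+\rho}}{n}\,e^{-ncy_n^{-\beta}}\tag{3.1}$$

*converges or diverges.*

(c) *If $y_n$ is eventually nondecreasing, then $\Pr[M_n>y_n\text{ infinitely often}]$ is $0$ or $1$ according as*

$$\sum_n\frac{k_n^\rho\log n}{n}\,\big(1+\Lambda_n(y_n)\big)\,e^{-\Lambda_n(y_n)}\tag{3.2}$$

*converges or diverges.*

**Remark 3.2.** Part (a) contains the theorem of [Abramson and Berg 09]. Parts (b) and (c) are analogous to the series tests for partial maxima; see [Klass 84]. The extra factor for the network arises because a vertex of degree $x$ leaves its cell at a rate of order $x$ in logarithmic time. A cell therefore has many chances to become empty while the graph doubles in size.

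*Proof.* **Step 1: estimates at one time.** For $k_n/3\le y\le2k_n$, put $\ell=ncy^{-\beta}\asymp\log n$. The sum $\Lambda_n(y)$ differs by at most $e^{-\ell}$ from

$$\int_0^ye^{-ncx^{-\beta}}dx=\frac y\beta\int_1^\infty e^{-\ell u}u^{-1-1/\beta}\,du.$$

Hence, uniformly in this range,

$$\Lambda_n(y)=\frac{\theta_n(y)}{\beta\ell}\left(1+O(1/\log n)\right).\tag{3.3}$$

In particular $\Lambda_n(y)=n^{(1-A^{-\beta})/\beta+o(1)}$ when $y\sim Ak_n$ in this range. Define

$$y_n^-=\lceil k_n/2\rceil,\qquad y_n^+=\max\{y:\Lambda_n(y)\le\log^2n\},\qquad Y_n=[y_n^-,y_n^+].$$

For large $n$ both endpoints are nondecreasing, $y_n^-<y_n^+<2k_n$, and

$$\Lambda_n(y_n^-)=n^{(1-2^\beta)/\beta+o(1)},\qquad\Lambda_n(y_n^+)=\log^2n+O(1).\tag{3.4}$$

Suppose that $y\in Y_n$ and that $\lambda_x=nf(x)(1+O(n^{-\gamma}))$ uniformly for $m\le x\le y$. Put $q_x=e^{-\lambda_x}$. Then, with $x$ ranging over $[m,y]$,

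$$\begin{gathered}\max q_x\le n^{-\nu},\qquad\sum q_x=\Lambda_n(y)\left(1+O(n^{-\nu})\right),\\ \sum\lambda_xq_x\lesssim\Lambda_n(y)\log n,\qquad\prod(1-q_x)=e^{-\Lambda_n(y)}\left(1+O(n^{-\nu})\right).\end{gathered}\tag{3.5}$$

The first bound follows from $\lambda_x\gtrsim nx^{-\beta}\gtrsim\log n$. For the sums, note that $\Lambda_n(y)\ge n^{-C}$. So the sites below a sufficiently small fixed multiple of $k_n$ contribute $O(\Lambda_n(y)/n)$ to each sum and to $\Lambda_n(y)$ itself. At the other sites, $\lambda_x=ncx^{-\beta}+O(n^{-\nu})\asymp\log n$ by (1.1). The product estimate follows from the first two, because $\Lambda_n(y)\le\log^2n$.

Now take a Poisson system with $|a-1|\le n^{-\gamma}$, and let $y\in Y_n$. The numbers of particles that stay at the sites $x\le y$ throughout $J_n$ are independent Poisson variables. Their means are $nf(x)(1+O(n^{-\gamma}))$, since $(1+w(x))\eta_n\lesssim n^{-\gamma}$. Thus

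$$\Pr[M(t)>y\text{ for all }t\in J_n]\ge e^{-\Lambda_n(y)}\left(1-Cn^{-\nu}\right).\tag{3.6}$$

An *upcrossing* of $y$ is a time at which $M(t-)\le y<M(t)$. It requires an arrival at a site $x\le y$ that is the only empty site up to $y$. The arrival rate at $x$ depends at most on the count at $x-1$. For $|t-\log n|=O(n^{-\gamma})$ and $\lambda_x=ae^tf(x)$, independence of the counts and (3.5) therefore bound the mean rate of upcrossings by

$$\sum_{x\le y}(1+w(x))\lambda_xq_x\prod_{\substack{x'\le y\\x'\ne x,\,x-1}}(1-q_{x'})\lesssim n\omega_n\Lambda_n(y)e^{-\Lambda_n(y)}.\tag{3.7}$$

**Step 2: proof of (a).** Let $y\in Y_n$. If $M(t)>y$ somewhere in $J_n$, then either $M(t_n^-)>y$ or $J_n$ contains an upcrossing. By (3.5) and (3.7), this has probability at most $e^{-\Lambda_n(y)}+O(n^{-\nu})$, since $n\omega_n\eta_n=n^{-\gamma}\log n$.

Combine this bound and (3.6) with (2.4) for the sample, or with Lemma 2.2 at $s=\lfloor n^{1/(1+2\varepsilon)}\rfloor$ for the network. This proves the approximation on $Y_n$. Monotonicity in $y$ and (3.4) extend it to all $y$.

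Thus $\Pr[M_n>y_n]\to1$ if and only if $\Lambda_n(y_n)\to0$. On $Y_n$ we have $\Lambda_n(y)\asymp\theta_n(y)/\log n$. Both quantities tend uniformly to zero below $Y_n$ and to infinity above it. This proves (a).

**Step 3: proof of (b) and (c) when $y_n\in Y_n$.** We treat the two parts together. Define a statement $R_n(t)$ and a number $g_n$ by

$$\begin{aligned}&\text{case (b):}&&R_n(t)\text{ means }M(t)\le y_n,&&g_n=\omega_n\Lambda_n(y_n);\\&\text{case (c):}&&R_n(t)\text{ means }M(t)>y_n,&&g_n=\omega_n(1+\Lambda_n(y_n))e^{-\Lambda_n(y_n)}.\end{aligned}$$

By (3.3), $g_n$ is comparable to the term of (3.1) or (3.2), respectively. The following block estimates are proved in Section 5, using only Step 1 and the properties of the Poisson systems.

**Proposition 3.3.** *Let $I=[N,N']$ and $I^*=[N/3,3N']$, with $N$ sufficiently large, and with $N'\le N^2$ for the network. Suppose that on $I^*$ the sequence $y_n\in Y_n$ is nondecreasing and $|a-1|\le n^{-\gamma}$. In both cases the Poisson system of intensity $a$ satisfies*

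$$\Pr[\text{for some }n\in I,\ R_n(t)\text{ holds for some }t\in J_n]\lesssim\sum_{n\in I^*}g_n,\tag{3.8}$$

$$\Pr[\text{for some }n\in I,\ R_n(t)\text{ holds for all }t\in J_n]\gtrsim\min\Big\{1,\sum_{n\in I}g_n\Big\}.\tag{3.9}$$

For the sample, take $a=1$. By (2.4), almost surely $T_n\in J_n$ eventually. Let $N'\to\infty$ and then $N\to\infty$. If $\sum g_n<\infty$, then (3.8) shows that the event in the theorem has probability zero. If $\sum g_n=\infty$, then (3.9) shows that it has positive probability. The event is invariant under finite permutations of the $X_i$, so the Hewitt–Savage law makes this probability one.

For the network, let $s_j=\lceil\exp((1+\varepsilon)^j)\rceil$ and $I_j=[s_{j+2},s_{j+3}]$. For large $j$ we have $I_j^*\subset[s_j^{1+\varepsilon},s_j^{1+4\varepsilon}]$. Hence Proposition 3.3 applies on $I_j$ to both systems of Lemma 2.2 with $s=s_j$. Let $E_j\in\mathcal G_{s_{j+3}}$ be the event that the relevant inequality between $M_n$ and $y_n$ holds for some $n\in I_j$.

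Apply (3.8) to $Z^-$ in case (b) and to $Z^+$ in case (c). This gives

$$\Pr[E_j]\lesssim s_j^{-2}+\sum_{n\in I_j^*}g_n.$$

Each large $n$ belongs to at most two of the $I_j^*$. So the Borel–Cantelli lemma settles the convergent case.

Next apply (3.9) to $Z^+$ in case (b) and to $Z^-$ in case (c). Since each system is independent of $\mathcal G_{s_j}$,

$$\Pr[E_j\mid\mathcal G_{s_j}]\ge C^{-1}\min\Big\{1,\sum_{n\in I_j}g_n\Big\}-\chi_j,$$

where $\chi_j$ is the conditional probability of the exceptional event in Lemma 2.2. As $\mathrm E\chi_j=O(s_j^{-2})$, we have $\sum\chi_j<\infty$ almost surely. If $\sum g_n=\infty$, the conditional probabilities therefore have an almost surely infinite sum along some residue class of $j$ modulo $3$. Lévy's conditional Borel–Cantelli lemma, applied along this class, shows that infinitely many $E_j$ occur almost surely.

**Step 4: general sequences.** By (3.4) and $2^\beta>2$, the series (3.1) converges for $y_n^-$, and (3.2) converges for $y_n^+$. By Step 3, almost surely $y_n^-<M_n\le y_n^+$ eventually.

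Let $\hat y_n$ be the point of $Y_n$ nearest to $y_n$. This sequence is eventually nondecreasing. Almost surely, $M_n>y_n$ is equivalent to $M_n>\hat y_n$ for all large $n$. It remains to check that replacing $y_n$ by $\hat y_n$ does not affect convergence of either series.

The terms of (3.2) decrease in $y_n$. Raising $y_n$ to $y_n^-$ changes them by a bounded factor, and lowering $y_n$ to $y_n^+$ changes them by a summable amount.

The terms of (3.1) increase in $y_n$, so raising $y_n$ to $y_n^-$ changes them by a summable amount. Suppose that $y_n>y_n^+$ for infinitely many $n$. For such $n$ and $n\le n'\le n+n/\log n$, both $y_{n'}$ and $\hat y_{n'}$ are at least $y_n^+$, and

$$\theta_{n'}(y_n^+)\asymp\theta_n(y_n^+)\gtrsim\log n.$$

These $n'$ contribute at least a positive constant to (3.1) for each of the two sequences, so both series diverge. □

## 4. Explicit Growth Conditions from the Main Theorem

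First take $y_n=\lfloor Ak_n\rfloor$ with $A>0$ fixed. Then

$$\theta_n(y_n)\asymp n^{(1-A^{-\beta})/\beta}(\log n)^{-1/\beta}.$$

Theorem 3.1 gives the exact range of $A$ for each kind of success:

$$\begin{aligned}&\text{with probability tending to one, in either model:}&&A\le1;\\&\text{eventually almost surely, in the sample:}&&A<1;\\&\text{eventually almost surely, in the network:}&&A<2^{-1/\beta}.\end{aligned}$$

At the last two endpoints the terms of (3.1) have order $n^{-1}(\log n)^{-(1+\rho)/\beta}$, and the series diverges because $\beta>1+\rho$. In particular, $y_n=\lfloor k_n\rfloor$ satisfies the condition of Abramson and Berg but almost surely fails infinitely often.

For a finer description, put

$$b_n=\left(\frac{cn}{\log(k_n/\log n)}\right)^{1/\beta}\sim k_n,\qquad\Xi_n=\left(\frac{M_n}{b_n}-1\right)\log n.$$

**Corollary 4.1.** *In both models, $\Pr[\Xi_n>h]\to\exp(-e^h)$ for every real $h$. In the sample, almost surely,*

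$$\liminf_{n\to\infty}\frac{\Xi_n}{\log\log n}=-2,\qquad\limsup_{n\to\infty}\,(\Xi_n-\log\log\log n)=\log2.$$

*In the network, almost surely,*

$$\liminf_{n\to\infty}\frac{M_n}{k_n}=2^{-1/\beta},\qquad\limsup_{n\to\infty}\,(\Xi_n-\log\log n)=-\log\beta.$$

*Proof.* The lower limit for the network follows from the ranges of $A$ above. For the rest, let $y_n=\lfloor b_n(1+h_n/\log n)\rfloor$ with $h_n=O(\log\log n)$. Then

$$ncy_n^{-\beta}=\log(k_n/\log n)-h_n+o(1),$$

so $\theta_n(y_n)\sim e^{h_n}\log n$ and, by (3.3), $\Lambda_n(y_n)\sim e^{h_n}$. A constant $h_n$ gives the limit law by part (a).

For each choice below, with $A>0$, the expression inside the floor has logarithmic derivative $(1/\beta+o(1))/n$. So $y_n$ is eventually nondecreasing.

In the sample, take $h_n=-A\log\log n$ in (3.1) and $h_n=\log(A\log\log n)$ in (3.2). Both series then have terms $n^{-1}(\log n)^{1-A+o(1)}$. They converge for $A>2$ and diverge for $A<2$.

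In the network, take $h_n=\log(A\log n)$ in (3.2). The terms are $n^{-1+1/\beta-A+o(1)}$, and the threshold is $A=1/\beta$. □

Thus $M_n/k_n\to1$ in probability in the network, which confirms the location predicted by Krapivsky and Redner, but the convergence is not almost sure. For the Barabási–Albert tree, where $\beta=3$ and $c=4$, we obtain almost surely

$$\liminf_{n\to\infty}\frac{M_n^3\log n}{n}=6,\qquad\limsup_{n\to\infty}\frac{M_n^3\log n}{n}=12.$$

## 5. A Proof of the Block Estimates in the Main Theorem

We prove Proposition 3.3. Write $\Lambda_n=\Lambda_n(y_n)$ and $S=\sum_{n\in I}g_n$.

**The upper bound (3.8).** For large $n$, both sequences $t_n^\pm$ increase, with increments $O(1/n)$. Define a nondecreasing boundary $y(t)$ by setting $y(t)=y_n$ on $[t_n^-,t_{n+1}^-)$ in case (b), and on $(t_{n-1}^+,t_n^+]$ in case (c). In either case, if $R_n(t)$ holds with $t\in J_n$, then the same inequality holds between $M(t)$ and $y(t)$.

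Since the boundary never decreases, passing from $M(t)\le y(t)$ to $M(t)>y(t)$ requires an upcrossing of the current level. By (3.7), the expected number of these upcrossings in the intervals indexed by $I^*$ is at most

$$C\sum_{n\in I^*}\omega_n\Lambda_ne^{-\Lambda_n}\le C\sum_{n\in I^*}g_n.$$

In case (b), choose $n_0\in[2N',3N']$ to minimize $\Lambda_n$. The event in (3.8) forces either an upcrossing or $M(t_{n_0}^-)\le y_{n_0}$. By (3.5), the latter has probability $O(\Lambda_{n_0})$.

In case (c), choose $n_0\in[N/3,N/2]$ to maximize $\Lambda_n$. The event forces either an upcrossing or $M(t_{n_0}^+)>y_{n_0}$. The latter has probability $O(e^{-\Lambda_{n_0}})$.

Since $\omega_n\ge1/n$, the choice of $n_0$ makes each of these probabilities $O(\sum_{I^*}g_n)$. This proves (3.8).

**Correlations between two times.** The lower bound uses second moments. For $n\le n'$ in $I$, put

$$u=\log(n'/n),\qquad z=\omega_n(n'-n).$$

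Since $\omega_n$ decreases, $z$ is at least $\omega_n+\dots+\omega_{n'-1}$ and at least $\omega_{n+1}+\dots+\omega_{n'}$. For any nonincreasing $\phi\ge0$, comparison with lower Riemann sums gives

$$\sum_{n':\,n'\ge n}\omega_{n'}\phi(z)\le\omega_n\phi(0)+\int_0^\infty\phi,\qquad\sum_{n:\,n\le n'}\omega_n\phi(z)\le\omega_{n'}\phi(0)+\int_0^\infty\phi.\tag{5.1}$$

Let $\lambda_x=anf(x)$ and $q_x=e^{-\lambda_x}$, and define $\lambda'_x,q'_x$ in the same way with $n'$. Let $K_{xx'}$ count the particles that are at $x$ at time $\log n$ and at $x'$ at time $\log n'$. Add one more row to this array for the particles that enter in between. The entries are independent Poisson variables, and

$$\mu_{xx'}:=\mathrm EK_{xx'}=\lambda_xP_u(x,x'),\qquad\sum_x\mu_{xx'}\le\lambda'_{x'}.$$

Empty sites at the two times correspond to zero rows and zero columns. Row $x$ and column $x'$ both vanish with probability $q_xq'_{x'}e^{\mu_{xx'}}$. The sum of the covariances of these events is

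$$\Delta=\sum_{x\le y_n}\sum_{x'\le y_{n'}}q_xq'_{x'}\left(e^{\mu_{xx'}}-1\right).$$

We claim that for a constant $\sigma>0$,

$$\Delta\le e^{-\sigma z}\sum_{x\le y_n}q_x+C\rho\,n^{-\nu}(\Lambda_n+\Lambda_{n'}).\tag{5.2}$$

A diagonal term is at most $q_xe^{-d_x}$, where $d_x=\lambda_x(e^u-e^{-w(x)u})$. In the sample, $d_x=\lambda_x(n'-n)/n\gtrsim z$, and there are no other terms. In the network, $\lambda_x\gtrsim\log n$ and $(1+w(x))\lambda_x\gtrsim nx^{1-\beta}\gtrsim n\omega_n$. Since $u\ge\frac12\min\{1,(n'-n)/n\}$,

$$d_x\ge\tfrac12\lambda_x\min\{1,(1+w(x))u\}\gtrsim\min\{\log n,z\}.$$

So the diagonal terms satisfy the bound in (5.2).

For the other terms in the network, note that $P_u(x,x')\le1/e$ when $x'>x$. Indeed, if the particle reaches $x'-1$ with time $v$ remaining, it ends at $x'$ with probability

$$\int_0^vw(x'-1)e^{-w(x'-1)t}e^{-w(x')(v-t)}\,dt\le w(x'-1)\,v\,e^{-w(x'-1)v}\le1/e.$$

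Hence $q_x(e^{\mu_{xx'}}-1)\le q_x^{1/2}\mu_{xx'}$. By (3.5), these terms total at most

$$n^{-\nu}\sum_{x'\le y_{n'}}\lambda'_{x'}q'_{x'}\lesssim n^{-\nu}\Lambda_{n'}\log n'.$$

As $n'\le n^2$, this proves (5.2).

**The lower bound (3.9) in case (b).** Let $V_n$ count the sites in $[y_n/2,y_n]$ that are empty at time $\log n$. Let $\tilde V_n\le V_n$ count those that are empty throughout $J_n$. The number of particles visiting such a site during $J_n$ is Poisson with mean

$$nf(x)(1+O(n^{-\gamma}))=ncx^{-\beta}+o(1).$$

The terms of $\Lambda_n$ increase with $x$, so $\mathrm E\tilde V_n\gtrsim\Lambda_n$. We show that

$$\mathrm EV_nV_{n'}\lesssim\Lambda_n\Lambda_{n'}+\frac{\Lambda_n+\Lambda_{n'}}{(1+z)^2}.\tag{5.3}$$

Since $\operatorname{cov}(V_n,V_{n'})\le\Delta$, this follows from (5.2) in the sample, and also in the network when $z\le\log^4n$.

Suppose that $z>\log^4n$ in the network, and let $x\in[y_n/2,y_n]$. By (2.2), the displacement from $x$ has an independent Poisson summand with mean

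$$(x+\delta)(1-e^{-u/\alpha})\gtrsim k_n\min\{1,(n'-n)/n\}\gtrsim\log^3n.$$

Therefore $\max_{x'}P_u(x,x')\lesssim\log^{-3/2}n$. As $\lambda_x\lesssim\log n$, every $\mu_{xx'}$ is at most $1$. Thus $\mathrm EV_nV_{n'}\le e\,\mathrm EV_n\,\mathrm EV_{n'}$, and (5.3) holds here too.

Now let $U=\sum_{n\in I}\omega_n\tilde V_n$. Then $\mathrm EU\gtrsim S$, while (5.1) and (5.3) give $\mathrm EU^2\lesssim S^2+S$. The inequality $\Pr[U>0]\ge(\mathrm EU)^2/\mathrm EU^2$ proves (3.9).

**The lower bound (3.9) in case (c).** Let $B_n=\{M(\log n)>y_n\}$. We first show that

$$\Pr[B_n\mid B_{n'}]\le\exp\Big(-\sum_{x\le y_n}q_x+\frac{\Delta}{1-\max_{x'\le y_{n'}}q'_{x'}}\Big).\tag{5.4}$$

The argument adapts the proof of Janson's inequality in [Boppana and Spencer 89]. It uses the inequality of [Harris 60]: increasing events determined by independent variables are positively correlated.

Fix $x\le y_n$. Let $F$ be the event that all columns $x'\le y_{n'}$ and all rows $m,\dots,x-1$ are nonzero. Conditioning on row $x$ being zero has the same effect as erasing that row. Erasure destroys $F$ only if some column $x'\le y_{n'}$ has its sole nonzero entry in row $x$.

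For a given $x'$, let $F^*$ be the event $F$ with the requirement on column $x'$ dropped. Let $F^0$ be the event that this column vanishes outside row $x$. Neither event depends on $K_{xx'}$. Moreover $F^*$ is increasing, $F^0$ is decreasing, and $\Pr[F^0]=q'_{x'}e^{\mu_{xx'}}$. Two applications of Harris's inequality give

$$\Pr[K_{xx'}>0,\ F^0,\ F^*]\le q'_{x'}\left(e^{\mu_{xx'}}-1\right)\Pr[F^*]\le\frac{q'_{x'}\left(e^{\mu_{xx'}}-1\right)}{1-q'_{x'}}\Pr[F].$$

Summing over $x'$ and using Bayes' rule, we get

$$\Pr[\text{row }x\text{ is zero}\mid F]\ge q_x\Big(1-\sum_{x'\le y_{n'}}\frac{q'_{x'}\left(e^{\mu_{xx'}}-1\right)}{1-q'_{x'}}\Big).$$

Multiplying the complementary probabilities over $x$ and using $1-p\le e^{-p}$ proves (5.4).

Put $A=1+\Lambda_n$, $A'=1+\Lambda_{n'}$ and $\tau=\sigma z$. We have $\Lambda_n\le\log^2n$, and in the network also $\Lambda_{n'}\le4\log^2n$. So (3.5), (5.2) and (5.4) yield

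$$\Pr[B_n\cap B_{n'}]\lesssim\exp\left(-A'-A(1-e^{-\tau})\right).$$

We deduce that

$$AA'\Pr[B_n\cap B_{n'}]\lesssim AA'e^{-A-A'}+\left(Ae^{-A}+A'e^{-A'}\right)e^{-\tau}+A'e^{-A'}\cdot A'e^{-A'\tau/4}.\tag{5.5}$$

There are four cases.

1. If $\tau\ge1$ and $A\le e^\tau$, the first term suffices.
2. If $\tau\ge1$ and $A>e^\tau$, then $Ae^{-A(1-e^{-\tau})}\le Ae^{-A/2}\lesssim1/A<e^{-\tau}$. The second term suffices.
3. If $\tau<1$ and $A\le A'/2$, then $AA'e^{-A'}\lesssim Ae^{-A'/2}\le Ae^{-A}$. Again the second term suffices.
4. If $\tau<1$ and $A>A'/2$, then $n'-n\lesssim n/\log n$. By (3.3) and $y_n\le y_{n'}$, we get $\Lambda_n\asymp\Lambda_{n'}(y_n)\le\Lambda_{n'}$, so $A\lesssim A'$. Also $A(1-e^{-\tau})\ge A'\tau/4$. The third term suffices.

Finally, let

$$U=\sum_{n\in I}\omega_n(1+\Lambda_n)\,1[M(t)>y_n\text{ for all }t\in J_n].$$

By (3.6), $\mathrm EU\gtrsim S$. Multiply (5.5) by $\omega_n\omega_{n'}$ and sum over $n\le n'$. The first term contributes at most $S^2$, and the second contributes $O(S)$ by (5.1). For the third, fix $n'$ and apply (5.1) to $\phi(z)=A'e^{-A'\sigma z/4}$. Its integral is $4/\sigma$ and $\omega_{n'}\phi(0)\le1$, so this term also contributes $O(S)$.

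Hence $\mathrm EU^2\lesssim S^2+S$, and $\Pr[U>0]\gtrsim\min\{1,S\}$. This proves (3.9) and completes the proof of Proposition 3.3. □
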